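# A Pythagorean Proof of the Expressivity of Transformers for Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Transformer that reads a sequence generated by $x_{t+1}=f(x_t)$ has to predict the next token without being told $f$. Sander and Peyré (2025) proved that a deep stack of two-head attention layers does so with vanishing error when $f$ is orthogonal or the sequence is periodic. Their proof treats three cases separately, and its hardest step relies on a spectral characterization of the convergence of the Kaczmarz algorithm. We give a short, self-contained proof of their full theorem. The fixed-point equation of the network is an orthogonality relation, so the squared prediction errors telescope by Pythagoras' theorem. One application of the Cauchy–Schwarz inequality then gives both exponential rates in the sequence length. The argument also shows more: the errors are square-summable along every unit-norm trajectory of every map in the reproducing kernel Hilbert space, and the rate previously known for almost all orthogonal maps and initial states holds for all of them.

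## 1 Introduction

Language models built on Transformers (Vaswani et al., 2017) can continue a pattern that they meet only in their prompt. A simple model of this ability is a sequence $x_{t+1}=f(x_t)$ in which the map $f$ changes from one prompt to the next. One network, with fixed weights, must then estimate $x_{t+1}$ from $x_{1:t}=(x_1,\dots,x_t)$.

Sander and Peyré (2025) constructed such a network, with linear, exponential or softmax attention. Its layers run an iteration that they call causal kernel descent. To show that the predictions converge, they first show that an implicit estimate of $f$ converges. This intermediate statement is the difficult part of their proof, and it is where the restrictions on $f$ are used.

In this paper, we show that it can be skipped. Each prediction error is an *increment* of the implicit estimate. These increments are square-summable whether or not the estimate converges. Our contributions are as follows.

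- In Section 3, we state the theorem of Sander and Peyré in a sharper form (Theorem 1), for the same network.
- In Section 4, we replace their analysis in the sequence length by one identity (Proposition 2) and one inequality (Proposition 3). Appendix A contains the whole proof, including the verification of the network. It uses no result from their paper or from the Kaczmarz literature.
- In Section 5, we give an example in which our error bound is attained.

## 2 Background and related work

**Transformers.** A causal attention layer with $H$ heads and no feedforward block maps tokens $e_{1:t}$ to

$$
\mathcal T(e_{1:t})=\sum_{h=1}^H\sum_{s=1}^t\mathcal A^h_{t,s}W_V^he_s,
\qquad
(\mathcal A^h_{t,s})_{s\le t}=\mathcal N\Big(\big(\langle W_Q^he_t,W_K^he_s\rangle\big)_{s\le t}\Big).
\tag{1}
$$

The normalization $\mathcal N$ is the identity, the entrywise exponential, or the softmax (the entrywise exponential divided by the sum of its entries).

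**Expressivity.** Universal approximation theorems are available at a fixed length (Yun et al., 2020) and across lengths (Furuya et al., 2025; 2026). There the network depends on the target and on the accuracy, whereas here a single layer is repeated. Cole et al. (2025) obtain approximation bounds for linear Transformers on noisy linear dynamics.

**In-context learning.** Attention layers can perform gradient descent on the examples in the prompt (von Oswald et al., 2023), including in a kernel space (Cheng et al., 2024). For regression with causally masked linear attention, Ding et al. (2024) identify the infinite-depth limit with normalized online gradient descent, that is, with the algorithm of Kaczmarz (1937).

The closest work is that of Sander and Peyré (2025), whose proof is the only one of their theorem that we know. They express the estimation error of $f$ as a product of projections and study it in three ways.

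- For the linear kernel, they analyze the spectrum of $W(I-x_1x_1^\top)$ for generic $W$ and $x_1$.
- For the exponential kernel with an orthogonal map, and for the non-generic linear cases, they use Bochner's theorem and a multidimensional Fourier expansion to exhibit a singular spectral measure. They then invoke the theorem of Kwapień and Mycielski (2001) on effective stationary sequences.
- For periodic sequences, they quote a contraction property from Haller and Szwarc (2005).

None of these steps is needed below. We keep their network and their triangular-matrix argument for convergence in depth, and we reprove both (Propositions 1 and 4).

**Online regression.** Our two tools are classical. The telescoping of squared errors underlies worst-case bounds for the Widrow–Hoff rule (Mycielski, 1988; Cesa-Bianchi et al., 1993). It is also an elementary first step in Kwapień and Mycielski (2001); see Czaja and Tanis (2013, Section 2). Deriving an exponential rate from a lower bound on windows of inputs is the persistent excitation argument of adaptive filtering (Weiss and Mitra, 1979; Anderson and Johnson, 1982). Our contribution is to observe that these tools suffice for the entire theorem.

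## 3 Transformers for Autoregressive Prediction

**Notations.** We write $S^{d-1}$ for the unit sphere of $\mathbb R^d$, $O(d)$ for the orthogonal group, and $\mathrm e=\exp(1)$. Empty sums are zero.

### 3.1 Framework

**Kernels.** Let $k$ be either $k_{\rm id}(x,y)=\langle x,y\rangle$ or $k_{\exp}(x,y)=\exp\langle x,y\rangle$. On the sphere, $k(x,x)$ is a constant $\kappa$, equal to $1$ and $\mathrm e$ respectively. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, so that $\langle g,k(x,\cdot)\rangle=g(x)$ for $g\in\mathcal H$. For $k_{\rm id}$, we identify $\mathcal H$ with $\mathbb R^d$ and $k(x,\cdot)$ with $x$. For $f=(f_1,\dots,f_d)\in\mathcal H^d$, we set $\|f\|^2=\sum_i\|f_i\|^2$.

The setting is that of Sander and Peyré (2025).

**Assumption 1 (Autoregressive sequences).** We have $x_1\in S^{d-1}$, and there is $f\in\mathcal H^d$ such that $x_{t+1}=f(x_t)$ for all $t\ge1$.

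**Assumption 2 (Instances).** Three special cases are singled out.

1. $k=k_{\rm id}$ and $f(x)=Wx$ with $W\in O(d)$.
2. $k=k_{\exp}$ and $f(x)=\Omega x$ with $\Omega\in O(d)$.
3. $k=k_{\exp}$ and $(x_t)$ is a periodic sequence in $S^{d-1}$.

In each instance, all the $x_t$ are unit vectors.

**Augmented tokens.** As in the original theorem, the network receives the following tokens in $\mathbb R^{4d+2}$:

$$
e^0_1=(0_d,1,x_1,1,0_d,0_d),\qquad e^0_t=(x_{t-1},0,x_t,1,x_t,0_d)\quad(t>1).
$$

### 3.2 Main result

Let $P$ select the last $d$ coordinates of a token. Repeating one layer $\mathcal T$ with residual connections defines the model of depth $n$:

$$
e_t^{n+1}=e_t^n+\mathcal T(e^n_{1:t}),\qquad \mathcal M^n(x_{1:t})=Pe_t^n.
\tag{2}
$$

**Theorem 1 (Expressivity for next-token prediction).** *Let $(k,\mathcal N)$ be $(k_{\rm id},\mathrm{id})$, $(k_{\exp},\exp)$ or $(k_{\exp},\mathrm{softmax})$. There is a two-head causal attention layer $\mathcal T$ with normalization $\mathcal N$, depending only on $d$ and $\mathcal N$, such that the following holds for every sequence of unit vectors satisfying Assumption 1.*

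*(a) For each $t$, $\mathcal M^n(x_{1:t})$ converges exponentially fast in $n$ to a limit $\mathcal M(x_{1:t})$. If $\mathcal N$ is $\mathrm{id}$ or $\exp$, then $\mathcal M^n(x_{1:t})=\mathcal M(x_{1:t})$ for all $n\ge t$.*

*(b) The errors satisfy*

$$
\sum_{t\ge1}\|\mathcal M(x_{1:t})-x_{t+1}\|^2\le\kappa\|f\|^2 .
$$

*In particular, $\mathcal M(x_{1:t})-x_{t+1}\to0$. If $\mathcal N$ is $\mathrm{id}$ or $\exp$, then also $\mathcal M^n(x_{1:t})-x_{t+1}\to0$ as $n,t\to\infty$ with $n\ge t$.*

*(c) The convergence $\mathcal M(x_{1:t})-x_{t+1}\to0$ is exponentially fast in $t$ in instance (1), for all $x_1$ and $W$, and in instance (3).*

The proof, in Appendix A.5, combines the four propositions of the next section.

**Remark 1.** Theorem 1 of Sander and Peyré (2025) consists of (a), the two limits in (b), and (c). It is restricted to the three instances, and has "almost all" in place of "all" in (c). It is therefore contained in the statement above.

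## 4 Causal Kernel Descent and Pythagoras' Theorem

Throughout this section, the $x_t$ are unit vectors. Then $\nu_t=k(x_t,\cdot)/\sqrt\kappa$ is a unit vector of $\mathcal H$, and $\langle\nu_s,\nu_t\rangle=k(x_s,x_t)/\kappa$.

### 4.1 Convergence in depth

Given step sizes $\gamma_t\in(0,1]$, the causal kernel descent of Sander and Peyré can be written as

$$
u_t^{n+1}=(1-\gamma_t)u_t^n+\gamma_t\sum_{s<t}\langle\nu_s,\nu_t\rangle\,(x_{s+1}-u_s^n),\qquad u_t^0=0.
\tag{3}
$$

Its fixed point does not depend on the step sizes, and is defined recursively in $t$ by

$$
u_t^\star=\sum_{s<t}\langle\nu_s,\nu_t\rangle\,(x_{s+1}-u_s^\star).
\tag{4}
$$

**Proposition 1.** *For each $t$, $u_t^n\to u_t^\star$ exponentially fast in $n$. If all step sizes equal $1$, then $u_t^n=u_t^\star$ for $n\ge t$.*

This holds because the iteration is triangular; see Appendix A.1.

### 4.2 Convergence in the sequence length

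We now use Assumption 1 and work with one coordinate $i\in\{1,\dots,d\}$ at a time. Let $V$ be the closed span of the $\nu_t$, and let $w_0$ be the orthogonal projection of $\sqrt\kappa f_i$ onto $V$. By the reproducing property,

$$
\langle w_0,\nu_t\rangle=f_i(x_t)=(x_{t+1})_i,\qquad \|w_0\|^2\le\kappa\|f_i\|^2.
\tag{5}
$$

For $t\ge1$, define the scalar error $r_t$ and the vector $w_t\in V$ by

$$
r_t=(x_{t+1}-u_t^\star)_i,\qquad w_t=w_{t-1}-r_t\nu_t .
$$

**Proposition 2 (Telescoping).** *For all $t\ge1$, we have $w_t\perp\nu_t$ and*

$$
r_t^2=\|w_{t-1}\|^2-\|w_t\|^2.
\tag{6}
$$

*Consequently, $\sum_{t\ge1}\|x_{t+1}-u_t^\star\|^2\le\kappa\|f\|^2$.*

The orthogonality is just equation (4) rewritten; see Appendix A.2. This proposition settles convergence in all three instances. It remains to obtain the rates.

**Proposition 3 (Exponential rate).** *Let $p=d$ in instance (1), and let $p$ be a period in instance (3). In both cases there is $\lambda\in(0,1)$, depending on the sequence, such that for all $t\ge1$,*

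$$
\|x_{t+1}-u_t^\star\|^2\le\kappa\|f\|^2\,(1-\lambda/p^2)^{\lfloor(t-1)/p\rfloor}.
$$

In both instances, any $p$ consecutive $\nu_t$ span $V$ in a uniform way. The errors in such a window therefore remove a fixed fraction of $\|w_t\|^2$. The proof is in Appendix A.3.

### 4.3 Implementation with attention

Write a token as $e=(a,\alpha,b,\beta,c,u)$, with $a,b,c,u\in\mathbb R^d$ and $\alpha,\beta\in\mathbb R$. Set $\eta=1/\mathrm e$ if $\mathcal N=\exp$, and $\eta=1$ otherwise. The layer $\mathcal T$ of Sander and Peyré is given by

$$
\begin{aligned}
W_Q^1e&=b,& W_K^1e&=b,& W_V^1e&=(0_{3d+2},-\eta u),\\
W_Q^2e&=(b,\beta),& W_K^2e&=(a,\alpha),& W_V^2e&=(0_{3d+2},\eta c).
\end{aligned}
\tag{7}
$$

**Proposition 4.** *For each pair $(k,\mathcal N)$ in Theorem 1, the outputs $u_t^n=\mathcal M^n(x_{1:t})$ obtained with the layer (7) satisfy (3) for some step sizes $\gamma_t\in(0,1]$ independent of $n$. If $\mathcal N$ is $\mathrm{id}$ or $\exp$, all these step sizes equal $1$.*

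Appendix A.4 checks the three normalizations together.

## 5 Illustration

Consider instance (1) with $d=2$, where $W$ is the rotation by an angle $\theta\in(0,\pi/2)$. Then $V=\mathbb R^2$, and $w_t$ is the projection of $w_{t-1}$ onto the line $x_t^\perp$. Consecutive lines meet at angle $\theta$, so $\|w_t\|=\|w_{t-1}\|\cos\theta$ for $t\ge2$.

Summed over both coordinates, $\|w_0\|^2$ equals $\|f\|^2=2$. The first squared error is $\|x_2\|^2=1$, and (6) gives

$$
\|\mathcal M(x_{1:t})-x_{t+1}\|^2=\sin^2\theta\,(\cos\theta)^{2(t-2)}\qquad(t\ge2).
$$

The total squared error is $2$, so the bound in Theorem 1(b) is attained. Letting $\theta\to0$ shows that the rate in Theorem 1(c) must depend on the sequence.

## Conclusion

The expressivity theorem of Sander and Peyré follows from a triangular iteration, Pythagoras' theorem and the Cauchy–Schwarz inequality. For unit-norm sequences with $f\in\mathcal H^d$, orthogonality and periodicity matter only for the rates. Appendix B extends the telescoping argument to all continuous maps of the sphere, with convergence in time average.

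Two matters outside that theorem are not addressed here: the convergence of the implicit estimate of $f$ in instance (2), which our proof bypasses, and the conjecture of Sander and Peyré on the joint limit in $n$ and $t$ for softmax attention.

## A Proofs

### A.1 Proof of Proposition 1

Let $\delta^n$ be the $t\times d$ matrix with rows $u_s^n-u_s^\star$ for $s\le t$. Since $u^\star$ is a fixed point of (3), we have $\delta^n=B^n\delta^0$, where $B$ is a $t\times t$ lower triangular matrix with diagonal entries $1-\gamma_s\in[0,1)$. These entries are the eigenvalues of $B$, so $B^n\to0$ exponentially fast. If all $\gamma_s$ equal $1$, then $B$ is strictly lower triangular and $B^t=0$. ∎

### A.2 Proof of Proposition 2

By (5) and (4),

$$
\langle w_t,\nu_t\rangle
=\langle w_0,\nu_t\rangle-\sum_{s<t}r_s\langle\nu_s,\nu_t\rangle-r_t
=(x_{t+1})_i-(u_t^\star)_i-r_t=0 .
$$

Pythagoras' theorem applied to $w_{t-1}=w_t+r_t\nu_t$ gives (6). Summing over $t$ gives $\sum_t r_t^2\le\|w_0\|^2\le\kappa\|f_i\|^2$. Summing over $i$ concludes the proof. ∎

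### A.3 Proof of Proposition 3

We first find $\lambda\in(0,1)$ such that

$$
\lambda\|v\|^2\le\sum_{t=m+1}^{m+p}\langle v,\nu_t\rangle^2\qquad\text{for all }v\in V\text{ and }m\ge0.
\tag{8}
$$

The vectors $\nu_1,\dots,\nu_p$ span $V$. This follows from periodicity in instance (3), and from the Cayley–Hamilton theorem in instance (1), where $\nu_t=W^{t-1}x_1$. For $m=0$, the right side of (8) is thus a positive definite quadratic form on the finite-dimensional space $V$, which provides $\lambda$.

The same $\lambda$ works for every $m$. In instance (3), the right side does not depend on $m$. In instance (1), $W$ is an isometry of $V$ onto itself, and we apply the case $m=0$ to $W^{-m}v$.

Now let $m<t\le m+p$. We have $w_m=w_t+\sum_{s=m+1}^tr_s\nu_s$ and $w_t\perp\nu_t$. The Cauchy–Schwarz inequality and (6) therefore give

$$
\langle w_m,\nu_t\rangle^2
=\Big(\sum_{s=m+1}^{t}r_s\langle\nu_s,\nu_t\rangle\Big)^2
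\le p\sum_{s=m+1}^{m+p}r_s^2
=p\big(\|w_m\|^2-\|w_{m+p}\|^2\big).
$$

Inserting this into (8) with $v=w_m$ yields

$$
\|w_{m+p}\|^2\le(1-\lambda/p^2)\|w_m\|^2.
$$

By (6), $\|w_t\|$ is nonincreasing, and so for every $t\ge1$,

$$
r_t^2\le\|w_{t-1}\|^2\le(1-\lambda/p^2)^{\lfloor(t-1)/p\rfloor}\,\kappa\|f_i\|^2 .
$$

Summing over $i$ concludes the proof. ∎

### A.4 Proof of Proposition 4

The layer changes only the block $u$, which no query or key reads. The attention weights are therefore the same at every depth.

Fix $t$ and put $\sigma_s=\langle x_t,x_s\rangle$. The scores of the first head are $(\sigma_1,\dots,\sigma_t)$, and those of the second are $(1,\sigma_1,\dots,\sigma_{t-1})$. Since $\sigma_t=1$, the second list is a cyclic shift of the first.

Each of the three normalizations commutes with permutations. Hence, if the first head has weights $(A_1,\dots,A_t)$, the second has weights $(A_t,A_1,\dots,A_{t-1})$. The blocks $c$ of the tokens are $(0_d,x_2,\dots,x_t)$, so (1) and (2) give

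$$
u_t^{n+1}=u_t^n-\eta\sum_{s\le t}A_su_s^n+\eta\sum_{s<t}A_sx_{s+1},\qquad u_t^0=0.
$$

In all three cases $A_s$ is proportional to $k(x_s,x_t)$, that is, $A_s=A_t\langle\nu_s,\nu_t\rangle$. The update is thus (3) with $\gamma_t=\eta A_t$. This equals $1$ when $\mathcal N$ is $\mathrm{id}$ or $\exp$, and lies in $(0,1]$ for the softmax. ∎

### A.5 Proof of Theorem 1

Take the layer (7). Propositions 4 and 1 give (a), with $\mathcal M(x_{1:t})=u_t^\star$. Proposition 2 gives the bound in (b), and hence the first limit. The second limit follows from the first and from (a). Proposition 3 gives (c). ∎

## B Additional results

**Continuous maps.** The following is not needed for Theorem 1. It uses the standard online-learning device of comparing with an approximate target (Cesa-Bianchi et al., 1993).

**Proposition 5.** *Let $\mathcal N$ be $\exp$ or $\mathrm{softmax}$, and let $\mathcal T$ be the layer (7). Let $f:S^{d-1}\to S^{d-1}$ be continuous, $x_1\in S^{d-1}$, and $x_{t+1}=f(x_t)$. Then*

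$$
\frac1T\sum_{t=1}^T\|\mathcal M(x_{1:t})-x_{t+1}\|^2\longrightarrow0\qquad(T\to\infty).
$$

*Proof.* Propositions 1 and 4 use only $\|x_t\|=1$, so $\mathcal M(x_{1:t})=u_t^\star$ still holds. The space $\mathcal H$ of $k_{\exp}$ contains all polynomials, by the multi-index expansion $k_{\exp}(x,y)=\sum_{j\in\mathbb N^d}x^jy^j/j!$.

Fix $i$ and $\varepsilon>0$. By the Weierstrass approximation theorem, there is a polynomial $q$ with $|q-f_i|\le\varepsilon$ on the sphere. Define $r_t$ and $w_t$ as in Section 4.2, but starting from $w_0=\sqrt\kappa\,q$. The computation of Appendix A.2 now gives $\langle w_t,\nu_t\rangle=q(x_t)-f_i(x_t)$. Hence

$$
\|w_{t-1}\|^2-\|w_t\|^2=r_t^2+2r_t\langle w_t,\nu_t\rangle\ge\tfrac12r_t^2-2\varepsilon^2 .
$$

Summing over $t$ gives $\frac1T\sum_{t\le T}r_t^2\le 2\|w_0\|^2/T+4\varepsilon^2$. Let $T\to\infty$, then $\varepsilon\to0$, and sum over $i$. ∎
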